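# How Much Can Pick-to-Learn Compress?

Claude

*Autonomous unpublished manuscript*

### An exact limit for non-convex data-driven design

**Summary.** Pick-to-Learn (P2L) certifies a data-driven design through the fraction of the $N$ data points that it had to pick. The certificate is always valid, but it is useful only when that fraction is small, and general theory has not said when this happens.

This paper determines the worst-case limit of the fraction. Consider a design problem of dimension $d$, for instance one with $d$ real decision variables and polynomial constraints. For every distribution and every solver that fits its input, a simple rule picks at most a fraction $1-1/d+o(1)$ of the data. No choice of rule or solver improves this constant in general.

The limit is reached in a fixed robust $H_2$ problem. For a third-order plant with three actuators and uniformly distributed uncertainty, the optimal design has risk $O(\ln N/N)$, yet the best certificate that any picking rule can deliver converges to $1/2$. Certificates tend to zero again if P2L may leave some violations unresolved, provided their number grows faster than $\ln N$. A number of order $\ln N$ is not enough.

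## I. Introduction

A controller learned from data needs a guarantee before it can be deployed. Pick-to-Learn, introduced in [2] and developed for control by Paccagnan, Marks, Campi and Garatti [1], supplies one for an arbitrary synthesis algorithm. It hands the algorithm one violated data point at a time and stops when the current design satisfies the remaining data. The risk is then bounded by a quantity close to $|T|/N$, where $T$ is the list of picked points.

Everything therefore rests on the size of $T$. The experiments in [1] show small values. That paper also notes that they depend on the picking rule, and it leaves the search for better rules open. In a convex program with $d$ variables, at most $d$ data points determine the solution. One may hope that non-convex problems with few variables behave similarly, at least in the weak sense that a good rule achieves $|T|/N\to0$.

**The $1-1/d$ law.** This hope fails as soon as $d\ge2$, and an exact law takes its place.

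- **A universal ceiling.** Picking the first violated point in the list gives $|T|\le(1-1/d+o(1))N$ in every problem of dimension $d$ (Theorem 1).
- **No better constant.** In some problems of dimension $d$, every rule and every solver need $(1-1/d-o(1))N$ picks, even when the distribution is known (Theorem 2).
- **A fixed control problem.** A general obstruction (Theorem 3) shows that the same constant governs a robust $H_2$ problem in which neither the plant nor the distribution changes with $N$. A positive limit persists for non-uniform uncertainty and for approximate solvers (Theorem 4).
- **A remedy.** In this problem the certificate tends to zero when many more than $\ln N$ violations are tolerated, and it does not when only $O(\ln N)$ are (Corollary 1).

> *A design with three tunable gains can have vanishing risk while its best P2L certificate stays at one half.*

### Related work

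**Certificates for a given compression size.** The bound used by P2L comes from [3]. Paccagnan and Tirlea [4] prove it tight over preferent compressions, and Garatti and Campi [5] reduce its margin to order $1/\sqrt N$. These results take the compression size as an input. The example of linear size in [5] is the convex hull of points on a circle, where the class has infinite dimension and the true risk equals one. Here the dimension is finite and the true risk vanishes.

**Size of the compression.** The convex case is classical [6]. Without convexity, the number of support constraints can be unbounded [7], and the theory in [8] accordingly measures it after the data are seen. Berger and Jungers [9] compare finite VC dimension and bounded compression as conditions for learnability. To my knowledge, no sharp bound on the compression of independent samples was known for general non-convex problems.

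**Epsilon-nets.** The picks must meet the violation sets of many competing designs, so the closest lower bounds are those for $\varepsilon$-nets. Random constructions go back to [10], and Hoshen and Samotij [11] recently settled the order of magnitude for lines in the plane. Those results concern the smallest net of a specially constructed point set. The present ones concern sequential selection from a sample and do not use them.

**Techniques.** The proof of Theorem 1 adapts the deletion argument of Clarkson and Shor [12]. Viewing a sample through successive data-dependent cuts goes back to Fraser [13], and continuous-time decision trees for Poisson processes are developed in [14]. The set system in Theorem 2 is a random partial Steiner system, in the spirit of [10], [15].

## II. Pick-to-Learn and its compression size

The notation follows [1]. The dataset $D=(z_1,\dots,z_N)$ consists of independent draws from a distribution $\mathbb P_z$ on $\mathcal Z$. A property $\varphi:\mathcal H\times\mathcal Z\to\{0,1\}$ gives each decision $h\in\mathcal H$ a violation set and a risk,
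$$V(h)=\{z:\varphi(h,z)=0\},\qquad R(h)=\mathbb P_z(V(h)).$$
A synthesis algorithm $L$ maps lists of data points to decisions, and $L(\emptyset)$ is the initial decision. All maps and events are assumed measurable.

The algorithm is *consistent* if no element of $T$ lies in $V(L(T))$. The reachability and robust control algorithms of [1] are consistent, because they set their threshold to the worst value observed on $T$. Consistency does not require any form of optimality.

A *picking rule* attaches to each list $T$ a total order on data points. It may depend on $N$ and on $\mathbb P_z$. To allow for randomization and tie-breaking, every data point carries an independent uniform label, which the rule may read and which $L$ and $\varphi$ ignore. In P2L, the points of $V(L(T))$ are ranked above all others, and the loop is as follows.

1. Start from $T=\emptyset$.
2. While some point of $D\setminus T$ lies in $V(L(T))$, append to $T$ the highest-ranked point of $D\setminus T$.
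3. Return $h=L(T)$ and $T$.

We write $T_k$ for the first $k$ picks, continuing past termination when necessary.

By [1, Theorem 1], $R(h)\le\bar\varepsilon(|T|,\delta,N)$ with confidence $1-\delta$. By its definition and [3, Proposition 8], the function $\bar\varepsilon$ satisfies
$$\frac kN\le\bar\varepsilon(k,\delta,N)\le\frac kN+c_0\sqrt{\frac{\ln(2N/\delta)}{N}}\tag{1}$$
for an absolute constant $c_0$. The certificate and $|T|/N$ therefore have the same limit.

**Definition 1 (Dimension).** A *violation pattern* of $z_1,\dots,z_N$ is an index set $\{i:z_i\in V(h)\}$ with $h\in\mathcal H$. Let $\Pi(N)$ be the largest number of patterns that $N$ points can have. The problem has *dimension at most $d$* if $\Pi(N)\le CN^d$ for some constant $C$ and all $N\ge1$.

This holds when the violation sets have VC dimension at most $d$. It also holds when $h\in\mathbb R^d$ and each $\varphi(\cdot,z)$ is a Boolean combination of boundedly many polynomial inequalities of bounded degree [16].

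### A priori guarantees

The *first-violated rule* picks the violated point of smallest index. It has the same law as the rule that picks the violated point of smallest label, so the certificate of [1] applies to it.

**Theorem 1.** *Let $\Pi(N)\le CN^d$ with $d\ge1$. There is a constant $c$, depending only on $C$ and $d$, such that for every consistent $L$, every $\mathbb P_z$ and every $N\ge3$, P2L with the first-violated rule satisfies*
$$\frac{\mathbb E|T|}{N}\le1-\frac1d+c\,\frac{\ln\ln N}{\ln N}.$$
*The same bound holds for $|T|/N$ with probability at least $1-c/\ln N$.*

The proof is in Appendix A. Four comments help to place the result.

**Where the constant comes from.** Heuristically, there are $N^d$ distinguishable decisions, so those that barely fit $N$ points have risk near $d\ln N/N$. After a fraction $\alpha$ of the data has been picked, about $N^{d(1-\alpha)}$ of them still fit the picks. P2L can afford to dismiss the survivors one at a time only when fewer than $N$ remain. This happens at $\alpha=1-1/d$.

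**The rule matters.** Picking the worst violation gives no such guarantee, even for a linear program in one variable. Let $z$ be uniform on $\{1,\dots,N^3\}$, impose $3^{-z}(z-h)\le0$, and take $L(T)=\max T$ with $L(\emptyset)=0$. The largest violation always comes from the smallest $z>h$. With probability at least $1-1/N$ the data are distinct, and then all of them are picked. The first-violated rule picks only record values, of which there are at most $1+\ln N$ on average.

**Favorable problems.** The first-violated rule picks $z_i$ only if $z_i$ violates a decision that fits $z_1,\dots,z_{i-1}$. By the usual VC bound, the largest risk of such a decision has expectation $O(\ln i/i)$. Suppose that for every $x$ the union of the violation sets of risk at most $x$ has probability $O(x)$. Summing over $i$ then gives $\mathbb E|T|=O(\ln^2N)$. This is the disagreement argument of active learning [17]. It shows that P2L compresses well when nearly feasible designs fail on the same scenarios.

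**Connection with the scenario approach.** If $L$ solves a scenario program exactly, with a fixed tie-break, then $L(T)=L(D)$ at termination. Theorem 1 therefore also bounds the complexity used in [8]. The resulting certificates stay bounded away from one, asymptotically, in every problem of finite dimension.

## III. No picking rule can do better

### The constant is optimal for all solvers

A *fallback* is a decision that never fails, such as declaring the problem infeasible. Other decisions are called *regular*. A consistent algorithm is *admissible* if it uses the fallback only when no regular decision fits its input.

**Theorem 2.** *Fix an integer $d\ge2$ and $0<\beta<1-1/d$. For every large $N$ there are a finite problem of VC dimension at most $d$, with a fallback, and a distribution $\mathbb P_z$ such that:*

1. *every decision has risk at most $d\ln N/N$;*
2. *with probability $1-o(1)$, some regular decision fits all of $D$;*
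3. *$\mathbb P\{|T|\le\beta N\}=o(1)$, uniformly over admissible algorithms and picking rules.*

The proof is in Appendix C. Together, Theorems 1 and 2 show that $1-1/d$ is the exact worst-case limit of the certificate. The limit is the same whether the admissible solver is chosen by the designer or by an adversary.

### A general obstruction

The problems in Theorem 2 are constructed at random and change with $N$. The next result applies to a given problem and needs only the pairwise overlaps of its violation sets. It holds for arbitrary orders, so it also covers the extension P2L$^+$ of [1].

**Theorem 3.** *Let $V_\theta\subseteq\mathcal Z$ be a family of sets, and let $\lambda$ be a probability distribution on the index $\theta$ such that $\lambda\{\theta:z\in V_\theta\}\le\epsilon$ for every $z$. For independent $\theta,\theta'\sim\lambda$ and $\Lambda\ge1$, put*
$$\omega=N\,\mathbb P_z(V_\theta\cap V_{\theta'}),\qquad\Delta=\mathbb E\big[\omega\,(e^{\min\{\omega,\Lambda\}}-1)\big].$$
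*For every picking rule and every $k<N$ with $\epsilon k<\Lambda$,*
$$\mathbb P\{T_k\text{ meets every }V_\theta\}\le36\sqrt{\frac N{N-k}}\;\frac{\Lambda^2N(\epsilon^2+\Delta)}{(\Lambda-\epsilon k)^2}.$$

The proof is in Appendix D. A rule may aim at a location that would eliminate many surviving decisions at once. However, the suitably weighted mass of survivors through any fixed location is a martingale, and when overlaps are small it hardly moves. Such locations are then too rare to help.

## IV. Data-driven robust control

### Problem formulation

Fix an integer $d\ge2$. A third-order plant is driven by $d+1$ actuators, whose relative effect is an uncertain unit vector $z\in S^d\subset\mathbb R^{d+1}$:
$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=-9x_1-3x_2-3x_3-z^\top u+w.$$
The controller is the static output feedback $u=K(6x_1+x_2+x_3)$, with $K\in\mathbb R^{d+1}$ and $\|K\|\le1$. Performance is the $H_2$ norm from $w$ to $x_2$, set to $\infty$ when the loop is not stable.

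With $g=z^\top K\in[-1,1]$, the closed-loop characteristic polynomial is $s^3+a_2s^2+a_1s+a_0$, where $a_1=a_2=3+g$ and $a_0=9+6g$. The coefficients are positive and $a_1a_2-a_0=g^2$, so the loop is stable exactly when $g\ne0$. The Lyapunov equation for the state covariance $Q$ gives
$$Q_{12}=Q_{23}=0,\quad Q_{13}=-Q_{22},\quad Q_{33}=a_1Q_{22},\quad2(a_1a_2-a_0)Q_{22}=1.$$
Hence
$$H_2(z,K)=\frac1{\sqrt2\,|z^\top K|}.\tag{2}$$

### P2L for data-driven $H_2$ control

The ingredients are those of the fourth pillar of [1], with output feedback in place of state feedback.

**Synthesis algorithm.** Given a nonempty $T$, the algorithm returns a gain $K$ and the level $\bar H_2=\max_{z\in T}H_2(z,K)$. It is an *$a$-approximate solver*, $a\ge1$, if $\bar H_2$ is at most $a$ times the smallest level achievable on $T$.

**Property.** The decision $(K,\bar H_2)$ satisfies $z$ when $H_2(z,K)\le\bar H_2$.

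**Initialization.** We start from $K=0$ and $\bar H_2=0$.

**Theorem 4.** *Let $\mathbb P_z$ have a density between $p_->0$ and $p_+<\infty$ with respect to the uniform probability on $S^d$, and let $L$ be an $a$-approximate solver. For every $\eta>0$, each of the following holds with probability tending to one as $N\to\infty$.*

1. *With any picking rule, $R(h)\le(d+\eta)\ln N/N$.*
2. *With any picking rule, $|T|/N\ge\frac{p_-}{a}\left(1-\frac1d\right)-\eta$.*
3. *With the first-violated rule, $|T|/N\le1-\frac1d+\eta$.*

*The convergence in the first two statements is uniform over rules. In particular, for uniform uncertainty, an exact solver and fixed $\delta$, the certificate of the first-violated rule converges in probability to $1-1/d$, and no rule achieves a smaller limit.*

The proof is in Appendix E. Three actuators give the limit $1/2$, and eleven give $9/10$.

**Remark 1.** The unbounded norm in (2) is not the cause. Replacing the coefficient $9$ by $8$ makes every closed loop stable, with $H_2^2=1/(2(1+g^2))$. The exact solver and its violation sets do not change, so Theorem 4 with $a=1$ holds for this plant too.

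## V. Tolerating a few violations

Suppose that the loop stops as soon as at most $\nu$ data points violate the current decision, and call these points $U$. Applying [1, Remark 2] to the $N+1$ possible lengths of $T$ shows that
$$R(h)\le\bar\varepsilon\big(|T|+|U|,\ \delta/(N+1),\ N\big)$$
with confidence $1-\delta$.

**Corollary 1.**

1. *In the setting of Theorem 1, for $1\le\nu\le N$, with probability at least $1-1/N$,*
$$|T|+|U|\le\nu+\Big\lceil\frac N\nu\ln\big(N\Pi(N)\big)\Big\rceil.$$
*The certificate therefore tends to zero if $\nu/\ln N\to\infty$ and $\nu/N\to0$.*
2. *In the setting of Theorem 4, if $\nu=O(\ln N)$, there is $\beta>0$ such that every rule has $|T|\ge\beta N$ with probability $1-o(1)$.*

The first part is a standard sampling estimate. The second shows that its threshold $\ln N$ is the right one. Both are proved in Appendix F.

**What is left open.** The results are asymptotic, and they do not conflict with the small compressions observed in [1]. For the rule that picks the worst violation, Theorem 4 gives a lower bound only. Algorithms that are not consistent are not covered by Theorems 1, 2 and 4. The lower bounds concern what sequential picking can find, rather than the smallest support list chosen with full knowledge of $D$.

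## Appendix A: Proof of Theorem 1

Let $R_l$ be the risk of the decision returned by P2L, with the first-violated rule, on $l$ data points. The moment $\mathbb E[R_l^i]$ is the probability that $i$ fresh points all violate that decision. In this event, the last $i$ indices form a violation pattern of the $l+i$ points. All index sets of size $i$ are equally likely to be patterns, so
$$\mathbb E[R_l^i]\le\Pi(l+i)\Big/\binom{l+i}{i}.\tag{3}$$

Put $J=\lceil\ln^3N\rceil$ and $n=N-J$. We may assume $N$ large, since smaller values are absorbed in $c$. With $C'=\max\{1,2^dC\}$, inequality (3) implies
$$\mathbb E[(nR_{N-j})^i]\le C'N^d\,i!\qquad(1\le i,j\le J).\tag{4}$$
It remains to prove the following lemma, which is used again in Appendix E.

**Lemma 1.** *If $L$ is consistent, $\Pi$ is bounded by a polynomial, and (4) holds for some constants $C',d\ge1$, then the conclusions of Theorem 1 hold with this $d$.*

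*Proof.* Let $S_t$ be the violation pattern of $L(T_t)$ on $D$, for $0\le t<|T|$. The next pick has index $\min S_t$. By consistency, $S_t$ contains none of the first $t$ picks. It follows that the sets $S_t$ are distinct.

Set
$$q=\lceil\ln(C'N^d)\rceil,\qquad m=\Big\lfloor\frac{n(\ln N-3\ln\ln N)}{q}\Big\rfloor,\qquad\chi=\frac mn.$$
For large $N$ we have $\ln N\le q\le J$, and
$$e^{\chi q}\le\frac N{\ln^3N},\qquad1-\chi\ge\frac1{\ln N},\qquad m=\frac Nd-O\Big(\frac{N\ln\ln N}{\ln N}\Big).$$
Call round $t$ *late* if $S_t$ lies within the last $m$ indices, and let $X$ count the late rounds. Every other round picks a new index among the first $N-m$. Thus $|T|\le N-m+X$.

Fix a nonempty index set $S$ of size $j$, and suppose that $S_t=S$ for some $t$. Delete the points indexed by $S$ and run P2L again. None of the first $t$ picks was deleted, and each is still the first violated point in its round. The new run therefore makes the same $t$ picks and then stops, returning $L(T_t)$. All $j$ deleted points violate this output, and they are independent of the data in the new run. Consequently,
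$$\mathbb EX\le\sum_{j=1}^m\binom mj\,\mathbb E[R_{N-j}^{\,j}].\tag{5}$$

We split the sum into three ranges.

- For $j<q$, Jensen's inequality, (4) and $q!\le e\sqrt q\,(q/e)^q$ give
$$\mathbb E[(nR_{N-j})^j]\le(e^qq!)^{j/q}\le e\sqrt q\,q^j.$$
These terms sum to at most $e\sqrt q\sum_j(\chi q)^j/j!\le e\sqrt q\,e^{\chi q}$.
- For $q\le j\le J$, each term is at most $e^q\chi^j$ by (4). Since $e\chi\le e^\chi$, they sum to at most $e^{\chi q}/(1-\chi)$.
- For $j>J$, each term is at most $\Pi(N)\chi^j$ by (3). Since $\chi^J\le e^{-\ln^2N}$, they sum to $o(1)$.

Hence $\mathbb EX=O(N/\ln^2N)$, which gives the bound in expectation. Markov's inequality gives $X\le N/\ln N$ except with probability $O(1/\ln N)$. ∎

## Appendix B: Picking as a continuous exploration

Fix a picking rule and $k<N$. Here $\mathbb P_z$ includes the labels, so it has no atoms. Replace $D$ by a Poisson process $\xi$ of intensity $N\mathbb P_z$. Fact (c) below transfers conclusions back to $D$.

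Given $T_j$, let $\rho_j(z)$ be the probability that a fresh point outranks $z$ in the order attached to $T_j$. For $z\sim\mathbb P_z$, the $i$th moment of $\rho_j(z)$ is the probability that $z$ is the lowest of $i+1$ independent points, namely $1/(i+1)$. So $\rho_j(z)$ is uniform on $[0,1]$.

Round $j$ occupies the time interval $(j,j+1]$. At time $j+s$, inspect the locations with $\rho_j(z)=s$ that have not been inspected before. The sweep halts at the first point of $\xi$ that it finds, which is almost surely pick $j+1$. If it finds none, all locations have been inspected and nothing further happens.

Let $E_t$ be the set inspected by time $t\le k$, and let $t(z)$ be the inspection time of $z\in E_k$. The function $t\mapsto\mathbb P_z(E_t)$ is continuous.

**(a) Compensated sums.** If $\xi$ is Poisson outside $E_j$ given the past, then round $j$ observes the Poisson process of pairs $(\rho_j(z),z)$ up to its first point. By the strong Markov property and induction, given the history at any time $t$, the process $\xi$ outside $E_t$ is Poisson with intensity $N\mathbb P_z$. The picks thus form a marked point process whose compensator is the image of $N\mathbb P_z$ under $z\mapsto(t(z),z)$. This compensator is continuous in time.

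By the standard properties of compensated integrals [18, Section II.1], for bounded predictable $f$,
$$\mathcal I_t(f)=\sum_{\text{picks }z\text{ up to time }t}f(t(z),z)-N\int_{E_t}f(t(z),z)\,\mathbb P_z(dz)$$
is a martingale, and
$$\mathbb E[\mathcal I_k(f)^2]=N\,\mathbb E\int_{E_k}f(t(z),z)^2\,\mathbb P_z(dz).\tag{6}$$
Taking $f=1$ gives
$$N\mathbb P_z(E_k)\le k-\mathcal I_k(1),\qquad\mathbb E[\mathcal I_k(1)^2]\le N.\tag{7}$$

**(b) Survival martingales.** Let $B$ be a predictable set of pairs $(t,z)$. Define its *load* by
$$\ell_B(t)=N\,\mathbb P_z\{z\in E_t:(t(z),z)\in B\}.$$
Let $M_B(t)=e^{\ell_B(t)}$ if no pick up to time $t$ lies in $B$, and $M_B(t)=0$ otherwise. Pathwise, $M_B(t)=1-\mathcal I_t(f)$ with $f(s,z)=M_B(s-)\mathbf 1_B(s,z)$. So $M_B$ is a bounded martingale of mean one.

For a fixed set $V\subseteq\mathcal Z$, write $\ell_V$ and $M_V$ for the case $B=[0,k]\times V$. By (a) and optional stopping, at any stopping time $\tau\le k$,
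$$\mathbb P\{\xi\cap V=\emptyset\mid\text{history at }\tau\}=M_V(\tau)\,e^{-N\mathbb P_z(V)}.\tag{8}$$

**(c) Return to a fixed sample size.** Take a list $(x_1,\dots,x_k)$ that the rule would pick in this order. Let $v$ be the probability of the set of locations that outrank some $x_j$ in its round. The list gives the first $k$ picks exactly when its points are present and no other point lies in that set. Its density with respect to $\mathbb P_z^k$ is therefore
$$\frac{N!}{(N-k)!}(1-v)^{N-k}\ \text{ under }D,\qquad N^ke^{-Nv}\ \text{ under }\xi.$$
The ratio is largest at $v=k/N$. There it is at most $\sqrt{N/(N-k)}$, because $l!\,e^l/l^{l+1/2}$ decreases in $l$. Hence any event determined by the first $k$ picks is at most $\sqrt{N/(N-k)}$ times as likely under $D$ as under $\xi$.

## Appendix C: Proof of Theorem 2

Choose constants with
$$\beta<\beta'<1-\frac1d,\qquad\frac1{1-\beta'}<\gamma<\gamma'<d,$$
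and an integer $r\ge3/(\beta'-\beta)$. Let $\mathbb P_z$ be uniform on $n=N\lceil\ln N\rceil$ elements. Put $b=\lceil\gamma n\ln N/N\rceil$, which is of order $\ln^2N$.

**Construction.** Draw $M=\lceil N^{\gamma'}\rceil$ independent uniform subsets of size $b$, called blocks. Two blocks share at least $d$ elements with probability at most $(b^2/n)^d$. The expected number of such pairs is thus $o(M)$. With probability $1-o(1)$, deleting one block from each such pair leaves at least $M/2$ blocks.

We also claim that, with probability $1-o(1)$, the following holds.

$(*)$ *For every $e:\mathcal Z\to[0,1]$ of mean at most $\beta+1/r$, at most $n$ blocks have $e$-average at least $\beta'$.*

Rounding up, it suffices to treat functions with values in $\{0,1/r,\dots,1\}$ and mean at most $\beta+2/r$. For each of these, Hoeffding's inequality for sampling without replacement shows that a block has average at least $\beta'$ with probability at most $\exp(-2b/r^2)$. The probability that $(*)$ fails is therefore at most
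$$\big((r+1)M\exp(-2b/r^2)\big)^n=o(1).$$

Fix an outcome with both properties. The remaining blocks are the violation sets of the regular decisions. Shattering $d+1$ elements would require two blocks sharing $d$ of them, so the VC dimension is at most $d$. Each risk is at most $b/n\le d\ln N/N$, which proves statement 1.

**Feasibility.** Let $Y$ count the blocks that contain no data point. Then
$$\mathbb EY\ge\tfrac M2(1-b/n)^N=N^{\gamma'-\gamma+o(1)}\to\infty.$$
Two distinct blocks are both empty with probability at most $(1-(2b-d)/n)^N$. This is at most $(1+o(1))(1-b/n)^{2N}$, because $N/n\to0$. Hence $\mathbb E[Y^2]\le\mathbb EY+(1+o(1))(\mathbb EY)^2$, and Chebyshev's inequality proves statement 2.

**Lower bound.** Let $k=\lfloor\beta N\rfloor$. When $Y>0$, an admissible algorithm never uses the fallback. It thus suffices to show that P2L is unlikely to stop with a regular decision after at most $k$ picks. Since violated points are ranked first, this event is determined by the first $k+1$ picks. By (c) we may work with $\xi$, where the event implies that some $V(L(T_j))$, $j\le k$, is a block containing no point of $\xi$.

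Put $\Lambda_0=Nb/n\ge\gamma\ln N$. Call a block *exposed* from the first time that either its load reaches $\beta'\Lambda_0$, or it equals $V(L(T_j))$ at an integer time $j$. Loads are continuous, so the load at exposure is at most $\beta'\Lambda_0$. By (8), the conditional probability at that time that the block is empty is at most $N^{-\gamma(1-\beta')}$.

Let $t^*$ be the smaller of $k$ and the first time that $\mathbb P_z(E_t)=\beta+1/r$. Apply $(*)$ with $e(z)$ equal to the fraction of labels of $z$ inspected by time $t^*$. This shows that at most $n+k+1$ blocks are exposed by time $t^*$. Summing over blocks, the probability that one of them is empty is at most
$$(n+k+1)\,N^{-\gamma(1-\beta')}=o(1).$$
Finally, $t^*<k$ implies $\mathcal I_k(1)\le-N/r$. By (7), this has probability at most $r^2/N$. These bounds depend on neither $L$ nor the rule, which proves statement 3. ∎

## Appendix D: Proof of Theorem 3

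We work with $\xi$. Let $\tau_\theta$ be the first time that the load of $V_\theta$ reaches $\Lambda$, with $\tau_\theta=\infty$ if it never does. Define the predictable set
$$B_\theta=\{(t,z):z\in V_\theta,\ t\le\tau_\theta\},$$
and write $\ell_\theta$ and $M_\theta$ for its load and martingale. Then $\ell_\theta\le\Lambda$ and $0\le M_\theta\le e^\Lambda$.

**Correlations.** By inclusion–exclusion for loads,
$$M_\theta M_{\theta'}=M_{B_\theta\cup B_{\theta'}}\exp\big(\ell_{B_\theta\cap B_{\theta'}}\big)\le e^{\omega}M_{B_\theta\cup B_{\theta'}}.$$
Also $M_\theta M_{\theta'}\le e^\Lambda M_\theta$. For fixed $\theta,\theta'$, fact (b) therefore gives
$$\mathbb E[M_\theta(k)M_{\theta'}(k)]\le e^{\min\{\omega,\Lambda\}}.\tag{9}$$

**The mass through a location.** For fixed $z$, the process
$$W(t,z)=\int\mathbf 1\{z\in V_\theta\}\,M_\theta(t)\,\lambda(d\theta)$$
is a bounded martingale with $W(0,z)\le\epsilon$. Fubini's theorem and (9) give
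$$\int\operatorname{Var}W(k,z)\,\mathbb P_z(dz)\le\frac\Delta N.$$
Let $\zeta(z)=\sup_{t\le k}|W(t,z)-W(0,z)|$. By Doob's inequality,
$$\mathbb E\int\zeta^2\,d\mathbb P_z\le\frac{4\Delta}N.\tag{10}$$
This controls $W$ at every location, whenever the rule chooses to inspect it.

**The potential.** Define
$$\Psi(t)=\int M_\theta(t)\,\big(\Lambda-\ell_\theta(t)\big)\,\lambda(d\theta),\qquad\Psi(0)=\Lambda.$$
Suppose that the picks meet every $V_\theta$. For each $\theta$, either $\tau_\theta\le k$ and $\ell_\theta(k)=\Lambda$, or $\tau_\theta=\infty$ and $M_\theta(k)=0$. Hence $\Psi(k)=0$.

Each $\ell_\theta$ is continuous and nondecreasing. The product rule, integrated over $\theta$, gives
$$\Psi(k)=\Lambda-\mathcal I_k(f)-\int\!\!\int_0^kM_\theta(t-)\,d\ell_\theta(t)\,\lambda(d\theta),$$
where
$$f(t,z)=\int\mathbf 1\{z\in V_\theta\}\,M_\theta(t-)\,\big(\Lambda-\ell_\theta(t)\big)\,\lambda(d\theta).$$
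No factor $\mathbf 1\{t\le\tau_\theta\}$ is needed in $f$, because $\Lambda-\ell_\theta$ vanishes after $\tau_\theta$. Note that $0\le f(t,z)\le\Lambda(\epsilon+\zeta(z))$.

By the definition of the load and by (7), the double integral is at most
$$N\int_{E_k}W(t(z)-,z)\,\mathbb P_z(dz)\le\epsilon k-\epsilon\,\mathcal I_k(1)+N\int\zeta\,d\mathbb P_z.$$
So $\Psi(k)=0$ forces
$$\Lambda-\epsilon k\le\mathcal I_k(f)-\epsilon\,\mathcal I_k(1)+N\int\zeta\,d\mathbb P_z.$$

By (6), (7) and (10), the three terms on the right have second moments at most
$$2\Lambda^2(N\epsilon^2+4\Delta),\qquad N\epsilon^2,\qquad4N\Delta.$$
The second moment of their sum is at most three times the total, hence at most $36\Lambda^2N(\epsilon^2+\Delta)$. Markov's inequality and fact (c) complete the proof. ∎

## Appendix E: Proof of Theorem 4

Below, $c$ denotes constants that do not depend on $N$ or on the rule.

**Slabs.** For a unit vector $\theta$, let $S(\theta,r)=\{z\in S^d:|\theta^\top z|<r\}$, and let $F(r)$ be its uniform measure. Under that measure, $\theta^\top z$ has density proportional to $(1-s^2)^{(d-2)/2}$. Since $d\ge2$, the function $F$ is Lipschitz and concave on $[0,1]$, with $F(0)=0$ and $F(1)=1$. In particular, $r\le F(r)\le cr$ and $F(r/a)\ge F(r)/a$.

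For nonempty $T$, let
$$\mu(T)=\max_{\|\theta\|=1}\min_{z\in T}|\theta^\top z|,$$
the half-width of the widest slab that avoids $T$. By (2), $V(L(T))$ is a slab of half-width at least $\mu(T)/a$. Thus
$$R(L(T))\ge\frac{p_-}{a}\,F(\mu(T)).\tag{11}$$

**Statements 1 and 3.** Take a $1/N$-net of $S^d$ with at most $cN^d$ points. Any slab $S(\theta,r)$ contains $S(\theta',r-1/N)$ for some $\theta'$ in the net, and their probabilities differ by at most $c/N$. Slabs with a common normal are nested. A union bound therefore gives, for $l\le N$ and $x\ge0$,
$$\mathbb P\{\text{some slab of probability}>x\text{ avoids }z_1,\dots,z_l\}\le cN^de^{-lx}.\tag{12}$$
Taking $l=N$ proves statement 1.

Now take $l=n=N-J$ as in Appendix A. For $j\le J$, inequality (12) gives $\mathbb P\{nR_{N-j}>y\}\le cN^de^{-y}$, and integration yields (4). Slabs are defined by polynomial inequalities, so $\Pi$ is polynomially bounded. Lemma 1 proves statement 3.

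**Statement 2.** Fix $0<\beta<1$ and $\gamma>0$ with $\beta\gamma<d-1$, and put $k=\lfloor\beta N\rfloor$. We claim that, with probability $1-o(1)$ uniformly over rules,
$$R(L(T_j))\ge\frac{p_-}{a}\,\frac{\gamma\ln N}{N}\qquad\text{for all }j\le k.\tag{13}$$

Choose $\kappa$ with $\beta\gamma<\kappa<d-1$. Apply Theorem 3 with $\lambda$ uniform on $S^d$ and
$$\Lambda=\kappa\ln N,\qquad\epsilon=\frac{\gamma\ln N}{N},\qquad V_\theta=S(\theta,r),\quad\text{where }F(r)=\epsilon.$$
By symmetry, $\lambda\{\theta:z\in V_\theta\}=\epsilon$ for every $z$.

To bound $\Delta$, let $\phi$ be the angle between $\theta$ and $\theta'$. Project $V_\theta\cap V_{\theta'}$ onto the plane that they span. The image lies in a parallelogram of area $4r^2/\sin\phi$, within distance $2r/\sin\phi$ of the origin. If $\sin\phi\ge4r$, this parallelogram lies in the disk of radius $1/2$, where the projected uniform measure has bounded density. If $\sin\phi<4r$, then $\mathbb P_z(V_\theta)\le cr\le cr^2/\sin\phi$. In both cases $\mathbb P_z(V_\theta\cap V_{\theta'})\le cr^2/\sin\phi$, and so
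$$\omega\le c\min\Big\{\ln N,\ \frac{\ln^2N}{N\sin\phi}\Big\}.$$

Since $\mathbb P\{\sin\phi<y\}\le cy^d$, we have $\mathbb P\{\omega>s\}\le\min\{1,(c\ln^2N/(Ns))^d\}$. As $d\ge2$, it follows that
$$\mathbb E[\omega^2\mathbf 1\{\omega\le1\}]\le\int_0^12s\min\Big\{1,\Big(\frac{c\ln^2N}{Ns}\Big)^2\Big\}\,ds\le\frac{c\ln^5N}{N^2}.$$
Using $e^\omega-1\le2\omega$ for $\omega\le1$, we obtain
$$N\Delta\le\frac{c\ln^5N}{N}+cN\,e^\Lambda\ln N\;\mathbb P\{\omega>1\}\le\frac{c\ln^5N}{N}+cN^{\kappa+1-d}\ln^{2d+1}N\to0.$$
Moreover, $N\epsilon^2\to0$ and $\Lambda/(\Lambda-\epsilon k)\le\kappa/(\kappa-\beta\gamma)$.

Theorem 3 now shows that, with probability $1-o(1)$, some $V_\theta$ avoids $T_k$. In that event $\mu(T_j)\ge r$ for all $1\le j\le k$, and (11) gives (13). The case $j=0$ is immediate, because the initial decision has risk one.

If $\beta<\frac{p_-}{a}(1-\frac1d)$, we can choose $\gamma$ with $ad/p_-<\gamma<(d-1)/\beta$. The risk bound in (13) then exceeds the one in statement 1 for small $\eta$. So, with probability $1-o(1)$, the returned decision is none of $L(T_0),\dots,L(T_k)$. This proves statement 2, and the assertion about the certificate follows from (1). ∎

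## Appendix F: Proof of Corollary 1

For the first part, let $n_0=\lceil(N/\nu)\ln(N\Pi(N))\rceil$. We may assume $n_0<N$. Condition on the data up to their order. A pattern with more than $\nu$ points avoids the first $n_0$ positions with probability at most $(1-\nu/N)^{n_0}\le1/(N\Pi(N))$. With probability at least $1-1/N$, no such pattern does so. Every pick then has index at most $n_0$, so $|T|\le n_0$, while $|U|\le\nu$. The limit follows from (1).

For the second part, suppose $\nu\le c_1\ln N$ and fix $\gamma_0>\max\{8d,2c_1\}$. By Chernoff's inequality, a slab of probability $\gamma_0\ln N/N$ contains at most $\nu$ points with probability at most $N^{-\gamma_0/8}$. The net argument behind (12) then shows that, with probability $1-o(1)$, the returned decision has risk at most $(\gamma_0+1)\ln N/N$. Apply (13) with $\gamma>a(\gamma_0+1)/p_-$ and any $0<\beta<\min\{1,(d-1)/\gamma\}$. ∎
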